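\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\begin{center}
{\Large\textbf{A self-normalized randomized multi-index\\ sequential Monte Carlo method}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

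\begin{abstract}
We study posterior expectations when the likelihood is available only through a multi-indexed family of approximations, each with an unknown normalizing constant. The randomized multi-index sequential Monte Carlo ratio estimator of Liang, Yang, Cotter and Law computes them at the canonical cost MSE$^{-1}$, where MSE is the mean squared error. It needs likelihoods which are bounded above and below, and whose unnormalized mixed differences decay under the prior. We obtain the same complexity with an exactly unbiased estimator, without the bounds and without any convergence of the normalizing constants. The decay may be measured under the prior or, given a stable sampler at each index, under the posteriors themselves. The main ingredient is an unbiased estimator of a mixed difference of \emph{normalized} expectations, which has the product variance rate under second moment conditions only. For posteriors concentrated by $n$ data, with variance rates $\beta_i$ and cost rates $\gamma_i$, the discretization factor multiplying MSE$^{-1}$ falls from at least $n^{2\sum_i\gamma_i/\beta_i}$ in the worst case to $n^{\max_i\gamma_i/\beta_i}$, up to logarithms. No algorithm has a smaller exponent.
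\end{abstract}

\section{Introduction}

Bayesian inference for models posed on a continuum \cite{stuart} leads to integrals
\begin{equation}\label{eq:target}
\pi(\varphi)=\frac1Z\int_\sX\varphi(x)L(x)\,\pi_0(dx),\qquad Z=\int_\sX L(x)\,\pi_0(dx),
\end{equation}
where $\pi_0$ is the prior, $L$ the likelihood and $\varphi$ a quantity of interest. Markov chain Monte Carlo (MCMC) and sequential Monte Carlo (SMC) \cite{delmoral,ddj} cope with the unknown constant $Z$. A second difficulty is that $L$ can only be evaluated through approximations $L_\alpha$, whose cost grows with the resolution $\alpha$.

Multilevel Monte Carlo \cite{giles} writes the limit as a sum of increments and spends few samples on the expensive ones. For \eqref{eq:target} one may expand either the normalized expectations \cite{hss,dodwell,beskos}, or the numerator and the denominator separately \cite{sst}.

Multi-index Monte Carlo \cite{mimc} refines $D$ directions separately and uses mixed differences, whose variance should decay like a product of $D$ factors. Normalized mixed differences were used for inference in \cite{mimcmc}. Jasra, Law, Walton and Yang \cite{jlwy} identify the product rate for such differences as the obstacle to a theory, and they avoid it with a ratio of two unnormalized multi-index SMC (MISMC) estimators.

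Drawing the resolution at random removes the discretization bias \cite{mcleish,rg,vihola}, also for multi-indices \cite{crisan}. This needs unbiased increments. In inference with one resolution parameter these have been obtained from coupled Markov chains or from a second randomization \cite{arv,hjlt,jll}. The closest work to ours is that of Liang, Yang, Cotter and Law \cite{lycl}, who randomize the estimator of \cite{jlwy}. Their main theorem gives this randomized MISMC (rMISMC) ratio estimator the canonical complexity. It assumes that index $\alpha$ costs $O(2^{\gamma\cdot\alpha})$, that $\beta_i>\gamma_i$ for all $i$, and that
\begin{gather}
C^{-1}<Z,\ L_\alpha(x)\le C,\label{eq:bounds}\\
\int_\sX\big(\Delta(L_\alpha\zeta_\alpha)\big)^2d\pi_0\le C\,2^{-\beta\cdot\alpha},\qquad\zeta\in\{1,\varphi\}.\label{eq:oldV}
\end{gather}
Here $\Delta$ is the mixed difference operator.

We improve this theorem in three ways.
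\begin{enumerate}
\item The hypotheses are weaker (Theorem \ref{thm:main}, Corollary \ref{cor:cases}). The bounds \eqref{eq:bounds} are dropped. Condition \eqref{eq:oldV} need only hold after each $L_\alpha$ is divided by its own \emph{unknown} normalizing constant. The prior in \eqref{eq:oldV} may be replaced by the posteriors, or by any other distributions for which a stable sampler is available.
\item The estimator is exactly unbiased for $\pi(\varphi)$. In \cite{lycl} the numerator and the denominator are unbiased, but their ratio in general is not.
\item For concentrated posteriors the cost grows with the optimal power of the amount of data. The ratio estimator needs a strictly larger power, however its coarsest index is chosen (Theorem \ref{thm:data}).
\end{enumerate}
Ratio estimators based on prior samples are already known to work under moment conditions \cite{sst}, and ratios of means can be debiased \cite{bgp}. Both routes still expand the unnormalized integrals. To our knowledge, the unbiased normalized increments of Proposition \ref{prop:increment} are new.

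Several tools are borrowed. Samplers are pooled by the balance heuristic \cite{vg}. Normalizing constants cancel when labels are permuted, as in replica exchange and infinite swapping \cite{geyer,dupuis}. The last bias is removed by the coupled independent Metropolis--Hastings estimator of Middleton, Deligiannidis, Doucet and Jacob \cite{mddj}, which builds on \cite{gr,joa} and is analysed for unbounded weights in \cite{djkw}. Our results are theoretical. The constants are not optimized and grow quickly with $D$, and we report no experiments.

Section \ref{sec:problems} describes problems on which \eqref{eq:bounds} and \eqref{eq:oldV} are too restrictive. Section \ref{sec:method} recalls the ratio estimator, constructs the new one and states the main theorem. Section \ref{sec:applications} gives applications, and the proofs are collected in Appendix \ref{app:proofs}.

\section{Motivating problems}\label{sec:problems}

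Let $\pi_0$ be a probability measure on a measurable space $\sX$. For $\alpha\in\bbZ_+^D$ let $L_\alpha\ge0$ and
\[
Z_\alpha=\pi_0(L_\alpha)\in(0,\infty),\qquad\ell_\alpha=L_\alpha/Z_\alpha,\qquad\pi_\alpha(dx)=\ell_\alpha(x)\pi_0(dx).
\]
The zero multi-index is written $\bz$, we put $|\alpha|=\sum_i\alpha_i$, and multi-indices are compared coordinatewise. Set $\Delta_ig_\alpha=g_\alpha-g_{\alpha-e_i}$, where terms with a negative index are zero, and $\Delta=\Delta_1\cdots\Delta_D$.

Throughout, the approximations of the quantity of interest are uniformly bounded, and we scale them so that $|\varphi_\alpha|\le1$. They are also consistent: $\pi_\alpha(\varphi_\alpha)\to\pi(\varphi)$ as $\min_i\alpha_i\to\infty$. For $\zeta=1$ we put $\zeta_\alpha=1$.

\subsection{Posteriors that converge when the likelihoods do not}

Condition \eqref{eq:oldV} forces $L_\alpha$ to converge in $L^2(\pi_0)$, and hence $Z_\alpha$ to converge. The posteriors can converge quickly without either property.

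\begin{ex}[Rescaling]\label{ex:rescale}
Take a family satisfying \eqref{eq:bounds} and \eqref{eq:oldV}, and multiply $L_\alpha$ by $2+(-1)^{\alpha_1}$. No posterior changes, but \eqref{eq:oldV} now fails for all positive rates.
\end{ex}

\begin{ex}[Singular likelihood]\label{ex:singular}
Let $D=1$, $\pi_0=U[0,1]$ and $L_\alpha(x)=\max\{x,2^{-4\beta\alpha}\}^{-3/4}$. Since $Z_\alpha\ge1$, for $\alpha\ge1$ we have
\[
\int\big(\sqrt{\ell_\alpha}-\sqrt{\ell_{\alpha-1}}\big)^2d\pi_0\le\pi_0(|\Delta\ell_\alpha|)\le2\pi_0(|\Delta L_\alpha|)\le8\cdot2^{-\beta(\alpha-1)}.
\]
The limit $x^{-3/4}$ is not in $L^2(\pi_0)$, so \eqref{eq:oldV} fails even after normalization.
\end{ex}

\subsection{Concentrated posteriors}\label{sec:class}

With $n$ data, a discretization error $h$ typically moves the log-likelihood by order $nh$. Across a posterior of width $n^{-1/2}$ this perturbation varies only by order $\sqrt n\,h$. The rest is a constant, which affects $Z_\alpha$ but not $\pi_\alpha$.

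The following class makes this precise. Let $\norm u_\psi=\inf\{t>0:\pi(e^{|u|/t})\le2\}$ be the exponential Orlicz norm. For $n\ge2$, a problem belongs to $\cP_n$ if $\varphi_\alpha=\varphi$, the functions $L$ and $L_\alpha$ are positive, and $u_\alpha=\Delta\log L_\alpha-\pi(\Delta\log L_\alpha)$ satisfies
\begin{equation}\label{eq:class}
\norm{u_\alpha}_\psi\le\sqrt n\,2^{-\beta\cdot\alpha/2}\quad(\alpha\ne\bz),\qquad L\propto L_\bz\exp\Big(\sum_{\alpha\ne\bz}u_\alpha\Big).
\end{equation}
For instance, suppose that $\pi$ is $n$-strongly log-concave on $\bbR^d$ and that $\Delta\log L_\alpha$ has Lipschitz constant $cn2^{-\beta\cdot\alpha/2}$, with $c$ a small absolute constant. Gaussian concentration \cite{ledoux} then gives the inequality in \eqref{eq:class} for every $d$.

\section{Self-normalized randomized multi-index sequential Monte Carlo}\label{sec:method}

\subsection{Original rMISMC ratio estimator}

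The method of \cite{lycl} draws $N/N_{\min}$ independent indices from a distribution $(p_\alpha)$, and lets $N_\alpha$ be $N_{\min}$ times the number of draws equal to $\alpha$. At each index it runs an independent tempered SMC sampler, with $N_\alpha$ particles and multinomial resampling. The target likelihood is the maximum of those appearing in $\Delta L_\alpha$. Reweighting gives an unbiased estimator $F_\alpha^{N_\alpha}(\zeta)$ of $\Delta\pi_0(L_\alpha\zeta_\alpha)$. With a known constant $0<Z_{\min}\le Z$, set
\begin{equation}\label{eq:ratio}
\widehat F(\zeta)=\sum_\alpha\frac{N_\alpha}{Np_\alpha}F_\alpha^{N_\alpha}(\zeta),\qquad
\widehat\varphi^{\rm rMI}=\frac{\widehat F(\varphi)}{\max\{\widehat F(1),Z_{\min}\}}.
\end{equation}

\begin{theorem}[{\cite[Propositions 3.2, 3.3 and Theorem 3.4]{lycl}}]\label{thm:old}
Assume \eqref{eq:bounds} and \eqref{eq:oldV}, with $\varphi$ bounded and Lipschitz on a Banach space. If $\sum_\alpha2^{-\beta\cdot\alpha}/p_\alpha<\infty$, then $\widehat F(\zeta)$ has mean $Z\pi(\zeta)$ and variance $O(1/N)$. If a particle at index $\alpha$ costs $O(2^{\gamma\cdot\alpha})$ and $\beta_i>\gamma_i$ for all $i$, then $(p_\alpha)$ can be chosen so that $\widehat\varphi^{\rm rMI}$ has MSE $O(1/N)$ and expected cost $O(N)$.
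\end{theorem}

\subsection{Self-normalized version}

We estimate instead the normalized increments
\[
\theta_\alpha=\Delta\big(\pi_\alpha(\varphi_\alpha)\big).
\]
The user chooses a \emph{reference} function $R_\alpha\ge0$ at each index. Its integral $Y_\alpha=\pi_0(R_\alpha)\in(0,\infty)$ may be unknown, and we put $\rho_\alpha=R_\alpha/Y_\alpha$. The main choices are $R_\alpha=1$ and $R_\alpha=L_\alpha$.

\begin{ass}\label{ass:sampler}
There is $\kappa\ge1$ such that, for each $\alpha$, one can simulate a finitely supported nonnegative random measure $\Gamma_\alpha$, called a run, with
\[
\bbE[\Gamma_\alpha(g)]=Y_\alpha\,\pi_0(\rho_\alpha g),\qquad
\bbE[\Gamma_\alpha(g)^2]\le\kappa Y_\alpha^2\,\pi_0(\rho_\alpha g^2)
\]
for all measurable $g\ge0$.
\end{ass}

For $R_\alpha=1$ this is no restriction: take $\Gamma_\alpha=\delta_X$ with $X\sim\pi_0$. SMC samplers are treated in Proposition \ref{prop:smc}. All runs below are independent. Let
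\[
M=M_\alpha=\prod_{i=1}^D(1+\alpha_i)
\]
be the number of indices $j\le\alpha$. The estimator of $\theta_\alpha$ is built in three steps.

\paragraph{Pooling.}
For each $j\le\alpha$, let $\widehat Y_j$ be the average total mass of $M$ pilot runs at index $j$, and make one further run $\Gamma_j$. Define a random measure by
\begin{equation}\label{eq:pool}
\nu(g)=\omega\sum_{j\le\alpha}\frac{\Gamma_j(g/q)}{\widehat Y_j},\qquad
q=\sum_{j\le\alpha}\frac{R_j}{\widehat Y_j},\qquad
\omega=\prod_{j\le\alpha}\widehat Y_j^{1/2},
\end{equation}
with $\nu=0$ if some $\widehat Y_j=0$. Let $\mu$ be the average of $M^2$ independent copies of $\nu$.

Without $\omega$, formula \eqref{eq:pool} is the balance heuristic with estimated constants. The factor $\omega$ discounts pilots which underestimate some $Y_j$, so that no negative moments are needed. It multiplies the mean by an unknown constant, which cancels in the next step.

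\paragraph{Reflection.}
Let $\cQ=\{k\in\{0,1\}^D:k\le\alpha\}$ and $m=|\cQ|$. This set is a group under coordinatewise addition modulo two, written $\oplus$. Take independent copies $(\mu_k)_{k\in\cQ}$ of $\mu$ and put
\begin{equation}\label{eq:AB}
\begin{aligned}
A_\alpha&=\sum_{l\in\cQ}(-1)^{|l|}\,\mu_\bz(L_{\alpha-l}\varphi_{\alpha-l})\prod_{k\in\cQ\setminus\{\bz\}}\mu_k(L_{\alpha-(k\oplus l)}),\\
B_\alpha&=\frac1m\sum_{l\in\cQ}\ \prod_{k\in\cQ}\mu_k(L_{\alpha-(k\oplus l)}).
\end{aligned}
\end{equation}
Each product contains each of the $m$ likelihoods exactly once. Rescaling the likelihoods in \eqref{eq:AB} therefore multiplies $A_\alpha$ and $B_\alpha$ by the same number. Each product also contains each of the independent measures exactly once, and this is why second moments will suffice.

\begin{ex}[One direction]
For $D=1$ and $\alpha\ge1$,
\[
A_\alpha=\mu_0(L_\alpha\varphi_\alpha)\,\mu_1(L_{\alpha-1})-\mu_0(L_{\alpha-1}\varphi_{\alpha-1})\,\mu_1(L_\alpha).
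\]
Up to a constant, its mean is the numerator of $\pi_\alpha(\varphi_\alpha)-\pi_{\alpha-1}(\varphi_{\alpha-1})$ over the common denominator $Z_\alpha Z_{\alpha-1}$.
\end{ex}

\paragraph{Debiasing.}
We shall see that $\theta_\alpha=\bbE A_\alpha/\bbE B_\alpha$. Let $\xi_\alpha$ be the output of Algorithm \ref{alg:imh} for the pair $(A_\alpha,B_\alpha)$, with batch size $b=M^2$.

\begin{algorithm}[ht]
\caption{Unbiased estimation of $\bbE A/\bbE B$, after \cite{mddj}}\label{alg:imh}
\begin{algorithmic}[1]
\State For $t=0,1,\dots$, as needed, let $(\bar A_t,\bar B_t)$ be the average of $b$ fresh copies of $(A,B)$. Put $H_t=\bar A_t/\bar B_t$, with $0/0=0$, and draw $U_t\sim U[0,1]$.
\State Stop at $T=\min\{t\ge1:U_t\bar B_0\le\bar B_t\}$.
\State Put $I'_1=1$. For $t\ge2$, put $I'_t=t$ if $U_t\bar B_{I'_{t-1}}\le\bar B_t$, and $I'_t=I'_{t-1}$ otherwise.
\State Return $\xi=TH_0-\sum_{t=1}^{T-1}H_{I'_t}$.
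\end{algorithmic}
\end{algorithm}

Finally, draw $\alpha^1,\dots,\alpha^N$ independently from $(p_\alpha)$, compute an independent increment for each, and form the single term estimator \cite{rg}
\begin{equation}\label{eq:est}
\widehat\varphi^{\rm SN}=\frac1N\sum_{t=1}^N\frac{\xi^{(t)}_{\alpha^t}}{p_{\alpha^t}}.
\end{equation}

\subsection{Theoretical results}

Increments are measured against all references up to the current index:
\[
\norm g_\alpha^2=\int_\sX\frac{g^2}{\sum_{j\le\alpha}\rho_j}\,d\pi_0,
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$. Cost is counted in sampling and function evaluations.

\begin{ass}\label{ass:rate}
There are positive constants $K,\tau,\beta_i,\gamma_i$ such that the following hold for all $\alpha$.
\begin{itemize}
\item[(V*)] For some family of numbers $z_\alpha\in(0,Z_\alpha]$, which need not be known,
\[
\norm{\Delta(L_\alpha\zeta_\alpha/z_\alpha)}_\alpha^2\le K2^{-\beta\cdot\alpha},\qquad\zeta\in\{1,\varphi\}.
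\]
\item[(C*)] For $j,j'\le\alpha$, making a run at index $j$ and evaluating $R_{j'}$, $L_{j'}$ and $\varphi_{j'}$ at its atoms has expected cost at most $\tau2^{\gamma\cdot\alpha}$.
\end{itemize}
\end{ass}

Condition (V*) asks no more than importance sampling would need \emph{if every normalizing constant were known}. To see this, let $\bar\rho$ be any convex combination of the $\rho_j$ with $j\le\alpha$. An importance sampling estimator of $\pi_0(\Delta(\ell_\alpha\zeta_\alpha))$ with proposal $\bar\rho\,\pi_0$ has second moment $\int(\Delta(\ell_\alpha\zeta_\alpha))^2/\bar\rho\,d\pi_0$. This is at least the left side of (V*) with $z_\alpha=Z_\alpha$.

In this subsection and its proofs, $C$ depends only on $D,\beta,\gamma,\kappa$ and $K$. We first show that the pooled measure is controlled by $\norm\cdot_\alpha$, although the $Y_j$ are unknown.

\begin{prop}\label{prop:pool}
Under Assumption \ref{ass:sampler} there is $c_\alpha\in(0,\infty)$ such that, whenever $\norm g_\alpha<\infty$,
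\[
\bbE[\mu(g)]=c_\alpha\pi_0(g),\qquad\bbE[\mu(g)^2]\le Cc_\alpha^2\big(\pi_0(g)^2+\norm g_\alpha^2\big).
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:pool}.
\end{proof}

The next result is the central one. It gives the product rate in a form which does not depend on the scaling of the likelihoods.

\begin{prop}\label{prop:reflect}
Under Assumptions \ref{ass:sampler} and \ref{ass:rate}, we have $|A_\alpha|\le mB_\alpha$, $0<\bbE B_\alpha<\infty$ and
\[
\frac{\bbE A_\alpha}{\bbE B_\alpha}=\theta_\alpha,\qquad
\frac{\bbE[B_\alpha^2]}{(\bbE B_\alpha)^2}\le C,\qquad
\frac{\bbE[A_\alpha^2]}{(\bbE B_\alpha)^2}\le CM_\alpha2^{-\beta\cdot\alpha}.
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:reflect}.
\end{proof}

Debiasing preserves this rate.

\begin{prop}\label{prop:increment}
Under Assumptions \ref{ass:sampler} and \ref{ass:rate},
\[
\bbE\xi_\alpha=\theta_\alpha,\qquad\bbE[\xi_\alpha^2]\le CM_\alpha2^{-\beta\cdot\alpha},\qquad
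\bbE[{\rm COST}(\xi_\alpha)]\le C\tau M_\alpha^62^{\gamma\cdot\alpha}.
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:increment}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:sampler} and \ref{ass:rate} hold with $\beta_i>\gamma_i$ for all $i$, and take $p_\alpha\propto M_\alpha^{-8}2^{-\gamma\cdot\alpha}$. Then the estimator \eqref{eq:est} satisfies, for every $N\ge1$,
\[
\bbE[\widehat\varphi^{\rm SN}]=\pi(\varphi),\qquad
\bbE\big[(\widehat\varphi^{\rm SN}-\pi(\varphi))^2\big]\le\frac CN,\qquad
\bbE[{\rm COST}(\widehat\varphi^{\rm SN})]\le C\tau N,
\]
where $C$ depends only on $D,\beta,\gamma,\kappa$ and $K$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

By Corollary \ref{cor:cases}(i) below, the hypotheses of Theorem \ref{thm:old} imply those of Theorem \ref{thm:main}. Table \ref{tab:compare} lists the differences. Given the samplers, the new algorithm needs to know only the cost rates $\gamma_i$. It is an average of i.i.d.\ unbiased terms of finite variance, so the usual asymptotic confidence intervals apply.

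\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Theorem \ref{thm:old} & Theorem \ref{thm:main}\\
\hline
Two-sided bounds on $L_\alpha$ & needed & not needed\\
Convergence of $Z_\alpha$ & needed & not needed\\
Known lower bound on $Z$ & needed & not needed\\
Increments measured under & the prior & any references with stable samplers\\
Unbiased for $\pi(\varphi)$ & no & yes\\
\hline
\end{tabular}
\caption{Requirements and conclusions of the two complexity theorems.}
\label{tab:compare}
\end{table}

\section{Applications}\label{sec:applications}

\subsection{Verification of assumptions}

We first check Assumption \ref{ass:sampler} for SMC, dropping the index. Part (ii) combines annealed importance sampling \cite{neal} with Poisson branching \cite{cmn}. Its proof uses $L^2$ stability of Feynman--Kac operators, in the spirit of \cite{em,schweizer}.

\begin{prop}\label{prop:smc}
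\begin{itemize}
\item[(i)] Suppose $R\le\kappa Y$. Then Assumption \ref{ass:sampler} holds for the unnormalized measure of a tempered SMC sampler started from $\pi_0$, with any fixed temperatures, any fixed invariant kernels and any number of particles.
\item[(ii)] Suppose $\sup\log R-\inf\log R\le\Lambda$, where $\Lambda\ge1$. Suppose that each distribution proportional to $R^t\pi_0$, $0<t\le1$, has an invariant kernel whose $L^2$ norm on centred functions is at most $1-\eta$. Then a branching SMC sampler satisfies Assumption \ref{ass:sampler} with $\kappa=2$. Its expected number of particles, kernel steps and evaluations of $R$ is at most $C\Lambda^4/\eta$, with $C$ absolute.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix \ref{app:smc}.
\end{proof}

Thus, for given $K$ and $\eta$, the ratio of the bounds in \eqref{eq:bounds} enters the cost only through a power of its logarithm. Three choices of reference give the following special cases.

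\begin{cor}\label{cor:cases}
Suppose that drawing from the prior and evaluating $L_\alpha,\varphi_\alpha$ costs $O(2^{\gamma\cdot\alpha})$. In each of the following cases there is an unbiased estimator of $\pi(\varphi)$ with variance $O(1/N)$ and expected cost $O(N)$.
\begin{itemize}
\item[(i)] \emph{Prior references.} Possibly after each $L_\alpha$ is multiplied by an unknown positive number, $\inf_\alpha Z_\alpha>0$ and \eqref{eq:oldV} holds with $\beta_i>\gamma_i$.
\item[(ii)] \emph{Posterior references.} Assumption \ref{ass:sampler} and (C*) hold for $R_\alpha=L_\alpha$, and, with $\beta_i>\gamma_i$,
\[
\int_\sX\frac{(\Delta(\ell_\alpha\zeta_\alpha))^2}{\sum_{k\in\cQ}\ell_{\alpha-k}}\,d\pi_0=O(2^{-\beta\cdot\alpha}),\qquad\zeta\in\{1,\varphi\}.
\]
For $D=1$ this bound holds as soon as $\pi_\alpha((\Delta\varphi_\alpha)^2)$ and the squared Hellinger distance between $\pi_\alpha$ and $\pi_{\alpha-1}$ are $O(2^{-\beta\alpha})$.
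\item[(iii)] \emph{Increment references.} The bounds \eqref{eq:bounds} hold, and $\pi_0(|\Delta(L_\alpha\zeta_\alpha)|)=O(2^{-s\cdot\alpha})$ for $\zeta\in\{1,\varphi\}$. For
\[
R_\alpha=|\Delta L_\alpha|+|\Delta(L_\alpha\varphi_\alpha)|+2^{-s\cdot\alpha}
\]
there are kernels as in Proposition \ref{prop:smc}(ii), with cost $O(2^{\gamma\cdot\alpha})$ per step and $1/\eta=O(2^{\delta\cdot\alpha})$. The rates satisfy $\delta_i\ge0$ and $2s_i>\gamma_i+\delta_i$.
\end{itemize}
\end{cor}
\begin{proof}
See Appendix \ref{app:cases}.
\end{proof}

Case (i) covers Example \ref{ex:rescale}. It is also relevant to the log Gaussian models of \cite{lycl}, which violate \eqref{eq:bounds}, although we do not revisit their rates here. Case (ii) covers Example \ref{ex:singular}, where importance sampling from the density $x^{-3/4}/4$ gives $\kappa\le4$. For $D=1$ it uses the metric in which approximation of posteriors is usually proved \cite{stuart}.

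Case (iii) replaces the $L^2$ rate by an $L^1$ rate. Condition \eqref{eq:oldV} always allows $s=\beta/2$, whereas bounded increments supported on sets of prior mass $2^{-\beta\cdot\alpha}$ have $s=\beta$. For these the threshold becomes $\beta_i>(\gamma_i+\delta_i)/2$. This gain is conditional on the mixing hypothesis, which has to be checked for the model at hand.

\subsection{Concentrated posteriors}

We return to the class $\cP_n$ of Section \ref{sec:class}. Let an evaluation of $L_\alpha$ cost $2^{\gamma\cdot\alpha}$, where $0<\gamma_i<\beta_i$, and let an evaluation of $\varphi$ have unit cost. Put
\[
\chi=\max_i\frac{\gamma_i}{\beta_i},\qquad d_*=\#\{i:\gamma_i/\beta_i=\chi\},\qquad w_i=\frac{\beta_i+\gamma_i}{1+\chi}.
\]
We apply the sparse grid combination technique \cite{gsz} to the log-likelihood:
\begin{equation}\label{eq:sparse}
\widetilde L_t=\exp\Big(\sum_{w\cdot\alpha\le t}\Delta\log L_\alpha\Big),\qquad t\in\bbZ_+.
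\end{equation}
Sparse combinations have served as levels in forward problems \cite{rw}. The normalizing constants of \eqref{eq:sparse} are not controlled at all by \eqref{eq:class}, but Theorem \ref{thm:main} does not need them to be.

\begin{theorem}\label{thm:data}
There are positive constants $c,C,\varepsilon_0$, depending only on $D,\beta,\gamma$ and, in the case of $C$, on $\kappa$, such that the following hold for all $n\ge2$.
\begin{itemize}
\item[(a)] There is $t_0=t_0(n,D,\beta,\gamma)$ with this property. Take a problem in $\cP_n$ and a sampler satisfying Assumption \ref{ass:sampler} for the single reference $\widetilde L_{t_0}$. Suppose that, in expectation, a run has at most $S$ atoms and costs at most $S$ evaluations of $\widetilde L_{t_0}$. Then for $0<\varepsilon\le1$ there is an unbiased estimator of $\pi(\varphi)$ with MSE at most $\varepsilon^2$ and expected cost at most
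\[
C\,S\,n^\chi(\log n)^{(d_*-1)(1+2\chi)}\,\varepsilon^{-2}.
\]
\item[(b)] There is a subclass of $\cP_n$, on which one can take $\kappa=2$ and $S=1$, with this property. For $\varepsilon\le\varepsilon_0$, any adaptive randomized algorithm which accesses the $L_\alpha$ by point evaluations and has MSE at most $\varepsilon^2$ on the subclass has expected cost at least $cn^\chi\varepsilon^{-2}$ on some member.
\item[(c)] There is a problem in $\cP_n$, on which one can take $\kappa=2$ and $S=4$, which satisfies the hypotheses of Theorem \ref{thm:old} and for which
\[
\liminf_{N\to\infty}\ \bbE[{\rm COST}(\widehat\varphi^{\rm rMI})]\ \bbE\big[(\widehat\varphi^{\rm rMI}-\pi(\varphi))^2\big]\ge c\,n^{2\sum_i\gamma_i/\beta_i}.
\]
This holds for every choice of the coarsest index, temperatures, kernels, $N_{\min}$ and $Z_{\min}$, and every $(p_\alpha)$ with $\sum_\alpha2^{-\beta\cdot\alpha}/p_\alpha<\infty$. These choices may depend on $n$.
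\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:data}.
\end{proof}

For bounded $S$ and $\kappa$, parts (a) and (b) match up to a constant when $d_*=1$, and up to a power of $\log n$ otherwise. At the rates of the two-dimensional elliptic problem in \cite{lycl}, namely $\beta_i=4$ and $\gamma_i=1$, the power of $n$ falls from $1$ to $1/4$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof relating to Proposition \ref{prop:pool}}\label{app:pool}

\begin{proof}
Let $\norm g_\alpha<\infty$. Then $g$ vanishes almost everywhere on $\{\sum_{j\le\alpha}\rho_j=0\}$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L1}
\pi_0(|g|)\le\sqrt{M_\alpha}\,\norm g_\alpha.
\end{equation}
The variables $y_j=\widehat Y_j/Y_j$ are independent, with $\bbE y_j=1$ and $\bbE y_j^2\le1+(\kappa-1)/M\le\kappa$.

Condition on the pilots, and suppose all $y_j>0$. Then $q=\sum_j\rho_j/y_j$. Almost surely the atoms of $\Gamma_j$ lie in $\{R_j>0\}$, so \eqref{eq:pool} is well defined. Assumption \ref{ass:sampler} and the independence of the runs give
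\begin{align*}
\bbE[\nu(g)\mid y]&=\omega\sum_jy_j^{-1}\pi_0(\rho_jg/q)=\omega\,\pi_0(g),\\
{\rm Var}(\nu(g)\mid y)&\le\kappa\omega^2\sum_jy_j^{-2}\pi_0(\rho_jg^2/q^2)
\le\frac{\kappa\omega^2}{\min_jy_j}\,\pi_0(g^2/q)
\le\kappa\omega^2\,\frac{\max_jy_j}{\min_jy_j}\,\norm g_\alpha^2.
\end{align*}
If some $y_j=0$, both $\nu$ and $\omega$ vanish. The formula for the mean therefore holds with $c_\alpha=\bbE\omega$.

Put $P=\prod_jY_j$, so that $\omega^2=P\prod_jy_j$ and $\bbE\omega^2=P$. Since $\max_jy_j/\min_jy_j\le\sum_{j,j'}y_j/y_{j'}$,
\[
\bbE\Big[\omega^2\,\frac{\max_jy_j}{\min_jy_j};\ \min_jy_j>0\Big]\le P\sum_{j,j'}\bbE\Big[y_j\prod_{j''\ne j'}y_{j''}\Big]\le\kappa M^2P.
\]
H\"older's inequality gives $1=\bbE y_j\le(\bbE\sqrt{y_j})^{2/3}(\bbE y_j^2)^{1/3}$. Hence
\[
c_\alpha^2=P\prod_j(\bbE\sqrt{y_j})^2\ge P(1+\kappa/M)^{-M}\ge e^{-\kappa}P.
\]
Together these show that $\bbE[\nu(g)^2]\le e^\kappa c_\alpha^2\big(\pi_0(g)^2+\kappa^2M^2\norm g_\alpha^2\big)$. The claim follows from $\bbE[\mu(g)^2]\le c_\alpha^2\pi_0(g)^2+M^{-2}\bbE[\nu(g)^2]$.
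\end{proof}

\subsection{Proof relating to Proposition \ref{prop:reflect}}\label{app:reflect}

\begin{proof}
Write $\lambda_j=L_j/z_j$ and $\epsilon_i(t)=\sqrt{1+t}\;2^{-\beta_it/2}$, and define the norm $[g]=|\pi_0(g)|+\norm g_\alpha$.

\emph{Differences of lower order.} Let $j\le\alpha$ and $\zeta\in\{1,\varphi\}$. We have $\norm\cdot_\alpha\le\norm\cdot_j$. By \eqref{eq:L1} and (V*), both at index $j$,
\[
[\Delta(\lambda_j\zeta_j)]\le2\sqrt K\prod_{i=1}^D\epsilon_i(j_i).
\]
For $E\subset\{1,\dots,D\}$ let $\Delta_E=\prod_{i\in E}\Delta_i$. By telescoping, $\Delta_E(\lambda_j\zeta_j)$ is the sum of $\Delta(\lambda_{j'}\zeta_{j'})$ over those $j'\le j$ which agree with $j$ on $E$. Each $\epsilon_i$ is summable, so $[\Delta_E(\lambda_j\zeta_j)]\le C\prod_{i\in E}\epsilon_i(j_i)$. Proposition \ref{prop:pool} now gives
\begin{equation}\label{eq:face}
\bbE\big[\mu\big(\Delta_E(\lambda_j\zeta_j)\big)^2\big]^{1/2}\le Cc_\alpha\prod_{i\in E}\epsilon_i(j_i).
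\end{equation}
The case $E=\emptyset$ shows in particular that $\norm{L_j\zeta_j}_\alpha<\infty$.

\emph{Means.} For fixed $l$, the map $k\mapsto k\oplus l$ is a bijection of $\cQ$ which sends $\bz$ to $l$. By independence and Proposition \ref{prop:pool},
\[
\bbE B_\alpha=c_\alpha^m\prod_{k\in\cQ}Z_{\alpha-k},\qquad
\bbE A_\alpha=\bbE B_\alpha\sum_{l\in\cQ}(-1)^{|l|}\pi_{\alpha-l}(\varphi_{\alpha-l})=\theta_\alpha\,\bbE B_\alpha.
\]
The measures $\mu_k$ are nonnegative and $|\varphi_j|\le1$, so $|A_\alpha|\le mB_\alpha$.

\emph{Second moments.} Let $\Theta=c_\alpha^m\prod_{k\in\cQ}z_{\alpha-k}$, and note that $\Theta\le\bbE B_\alpha$. The variable $B_\alpha/\Theta$ is an average of products of $m$ independent factors of the form $\mu_k(\lambda_j)/c_\alpha$. So \eqref{eq:face} with $E=\emptyset$ gives $\bbE[B_\alpha^2]\le C\Theta^2$.

Next, let $\zeta^k=\varphi$ for $k=\bz$ and $\zeta^k=1$ otherwise. Then
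\[
\frac{A_\alpha}\Theta=\sum_{l\in\cQ}(-1)^{|l|}\prod_{k\in\cQ}a_k(l),\qquad
a_k(l)=\frac1{c_\alpha}\,\mu_k\big(\lambda_{\alpha-(k\oplus l)}\,\zeta^k_{\alpha-(k\oplus l)}\big).
\]
Fix any total order $\prec$ on $\cQ$. For a direction $i$ with $\alpha_i>0$, the alternating sum over $l_i$ is
\[
\prod_ka_k|_{l_i=0}-\prod_ka_k|_{l_i=1}
=\sum_k\Big(\prod_{k'\prec k}a_{k'}|_{l_i=1}\Big)\big(a_k|_{l_i=0}-a_k|_{l_i=1}\big)\Big(\prod_{k'\succ k}a_{k'}|_{l_i=0}\Big).
\]
Each summand is again a product with one factor for each $k$, so the identity can be applied to the remaining directions in turn.

This writes $A_\alpha/\Theta$ as a sum of at most $m^D$ products. In each of them, the set $\{i:\alpha_i>0\}$ is split into disjoint, possibly empty, sets $E_k$, and the $k$th factor is
\[
\pm c_\alpha^{-1}\mu_k\big(\Delta_{E_k}(\lambda_j\zeta^k_j)\big)
\]
for a deterministic $j=j(k)\le\alpha$ which agrees with $\alpha$ on $E_k$. The factors are independent, so their second moments multiply. By \eqref{eq:face}, each product has $L^2$ norm at most $C\prod_i\epsilon_i(\alpha_i)$, where we used $\epsilon_i(0)=1$. Minkowski's inequality gives $\bbE[A_\alpha^2]\le C\Theta^2M_\alpha2^{-\beta\cdot\alpha}$.
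\end{proof}

\subsection{Proof relating to Proposition \ref{prop:increment}}\label{app:increment}

\begin{proof}
Consider a pair with $|A|\le mB$ and $0<\bbE B<\infty$, and suppose that $\bbE B^2\le r(\bbE B)^2$ and $\bbE A^2\le v(\bbE B)^2$. Necessarily $r\ge1$. We show that Algorithm \ref{alg:imh} satisfies
\begin{equation}\label{eq:imh}
\bbE T\le r+1,\qquad\bbE\xi=\frac{\bbE A}{\bbE B},\qquad\bbE\xi^2\le252\,r^3\big(v+m^2e^{-b/(8r)}\big).
\end{equation}
The geometric law of $T$ and the telescoping argument come from \cite{mddj}. We include them because our weights may be unbounded or zero.

Let $W_t=\bar B_t/\bbE B$, and let $(W,H)$ denote a generic copy of $(W_t,H_t)$. Then $|H|\le m$ and
\[
\bbE W=1,\qquad\bbE W^2\le r,\qquad\bbE[WH]=\bbE A/\bbE B,\qquad\bbE[W^2H^2]\le v.
\]

\emph{Stopping time.} Put $a(w)=\bbP(U_1w\le W_1)$. This function is nonincreasing, and $a(0)=1$. For $w>0$, Jensen's inequality under the probability $W\,d\bbP$ gives
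\[
a(w)\ge\bbE\frac W{W+w}\ge\frac1{r+w}.
\]
Given $(W_0,H_0)$, the time $T$ is geometric with parameter $a_0=a(W_0)$. Hence $\bbE T\le r+1$, and $\bbE[T^2\mid W_0,H_0]\le2(r+W_0)^2$.

\emph{Mean.} Put $I_0=0$, and define $I_t$ for $t\ge1$ by the same recursion as $I'_t$. Then $H_{I'_t}$ has the law of $H_{I_{t-1}}$. For $1\le t<T$ we have $I_t=0$ and $W_t\le W_0$. Both recursions therefore select $T$ at time $T$, and they agree from then on. Thus the variables
\[
H_0+\sum_{t=1}^u(H_{I_t}-H_{I'_t})
\]
have mean $\bbE H_{I_u}$, are bounded in modulus by $2mT$, and equal $\xi$ for $u\ge T$. By dominated convergence, $\bbE\xi=\lim_u\bbE H_{I_u}$.

The process $(W_{I_t},H_{I_t})$ is an independent Metropolis--Hastings chain. It is reversible for the law of $(W,H)$ under $W\,d\bbP$, because $w\min\{1,w'/w\}$ is symmetric in $w$ and $w'$. Drive a stationary copy, with independent initial weight $W'$, by the same proposals and uniforms. By the argument just given, the two chains merge no later than the first time that $U_t\max\{W_0,W'\}\le W_t$. This time is almost surely finite, so $\lim_u\bbE H_{I_u}=\bbE[WH]$.

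\emph{Second moment.} Let $\cE=\bbE[(r+W)^2H^2]$, so that $\bbE[(TH_0)^2]\le2\cE$. The sum $\Sigma=\sum_{t=1}^{T-1}H_{I'_t}$ satisfies $\Sigma^2\le T\sum_{t=1}^{T-1}H_{I'_t}^2$.

On $\{t<T\}$, the conditional mean of $T$ given the draws up to time $t$ is $t+1/a_0$. The event $\{t<T,\ I'_t=s\}$ implies three things: proposals $1,\dots,s-1$ were rejected against $W_0$; the weight $W_s$ is at most $W_0$; and proposals $s+1,\dots,t$ were rejected against $W_s$. Writing $t=s+d$, and taking $(W,H)$ independent of $W_0$, we obtain
\begin{align*}
\bbE[\Sigma^2\mid W_0]
&\le\bbE\Big[H^2\,1_{\{W\le W_0\}}\sum_{s\ge1}\sum_{d\ge0}\Big(s+d+\frac1{a_0}\Big)(1-a_0)^{s-1}(1-a(W))^d\ \Big|\ W_0\Big]\\
&\le\frac3{a_0^2}\,\bbE\Big[\frac{H^2}{a(W)}\Big].
\end{align*}
The last step uses $a(W)\ge a_0$ on $\{W\le W_0\}$. Now $\bbE a_0^{-2}\le\bbE(r+W)^2\le4r^2$ and $1/a(W)\le(r+W)^2/r$. Hence $\bbE\Sigma^2\le12r\cE$, and so $\bbE\xi^2\le28r\cE$.

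If $W\ge1/2$ then $r+W\le3rW$, and otherwise $r+W\le3r$. Therefore
\[
\cE\le9r^2\big(v+m^2\,\bbP(W<1/2)\big).
\]
The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\bbE e^{-uB/\bbE B}\le e^{-u+u^2r/2}$ for $u\ge0$. Chernoff's bound with $u=1/(2r)$ yields $\bbP(W<1/2)\le e^{-b/(8r)}$. This proves \eqref{eq:imh}.

\emph{Application.} By Proposition \ref{prop:reflect} we may take $r=C$ and $v=CM_\alpha2^{-\beta\cdot\alpha}$. Since $b=M_\alpha^2\ge(1+|\alpha|)^2$, we have $e^{-b/(8r)}\le C2^{-\beta\cdot\alpha}$. This gives the first two claims.

One copy of $\nu$ needs $M(M+1)$ runs. On $M$ of them, the functions at $M$ indices have to be evaluated. By (C*), the expected cost is at most $C\tau M^22^{\gamma\cdot\alpha}$. A batch contains $mM^4$ copies of $\nu$. The number of batches, $T+1$, is a stopping time of mean at most $r+2$, so Wald's identity gives the last claim.
\end{proof}

\subsection{Proof relating to Theorem \ref{thm:main}}\label{app:main}

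\begin{proof}
By Proposition \ref{prop:increment}, $\sum_\alpha\bbE|\xi_\alpha|<\infty$. Each term of \eqref{eq:est} therefore has mean $\sum_\alpha\theta_\alpha$, and this series converges absolutely. Its partial sum over $\{j\le\alpha\}$ is $\pi_\alpha(\varphi_\alpha)$, so its value is $\pi(\varphi)$.

The normalizing sum of $(p_\alpha)$ lies in $[1,C]$. The second moment and the expected cost of one term are thus bounded, respectively, by
\[
C\sum_\alpha M_\alpha^9\,2^{-(\beta-\gamma)\cdot\alpha}\le C
\qquad\text{and}\qquad
C\tau\sum_\alpha M_\alpha^{-2}\le C\tau.
\]
The $N$ terms are independent and identically distributed, which completes the proof.
\end{proof}

\subsection{Proof relating to Proposition \ref{prop:smc}}\label{app:smc}

\begin{proof}
(i) The unnormalized SMC measure is unbiased \cite[Proposition 7.4.1]{delmoral}. Its mass is a product of averages of powers of $R$, whose exponents sum to one. So $\Gamma(1)\le\sup R\le\kappa Y$, and $\Gamma(g)^2\le\Gamma(1)\Gamma(g^2)\le\kappa Y\,\Gamma(g^2)$. Now take expectations.

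(ii) In this part $j$ is an integer and all constants are absolute. Put $J=\lceil5\Lambda^2\rceil$, $G=R^{1/J}$ and $\epsilon=\Lambda/J$. Then $\epsilon\le1/5$ and $J\epsilon^2\le1/5$. Let $\Pi_j$ be the probability measure proportional to $G^j\pi_0$, and let $G_j=G/\Pi_j(G)$. Thus $\Pi_{j+1}=G_j\Pi_j$ and $|\log G_j|\le\epsilon$. Let $\cM_j$ consist of $\lceil1/\eta\rceil$ steps of the kernel for $\Pi_j$. Its norm on centred functions is at most $1/2$.

\emph{Stability.} Define $T_j^\pm:L^2(\Pi_{j+1})\to L^2(\Pi_j)$ by $T_j^\pm g=G_j^{\pm1}\cM_{j+1}g$. Then
\[
\norm{T_j^\pm g}^2=\Pi_{j+1}\big(f\,(\cM_{j+1}g)^2\big),\qquad f=G_j^{\pm2-1}.
\]
We have $f\le e^{3/5}\le2$ and $|f-1|\le C\epsilon$. Since $\Pi_j(G_j)=1$, Taylor's formula gives $\Pi_{j+1}(f)=\Pi_j(G_j^{\pm2})\le1+C\epsilon^2$.

Let $g$ have mean $a$ and variance $\sigma^2$ under $\Pi_{j+1}$. Then $\cM_{j+1}g-a$ is centred, with norm at most $\sigma/2$. Expanding the square,
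\[
\norm{T_j^\pm g}^2\le(1+C\epsilon^2)a^2+C\epsilon|a|\sigma+\sigma^2/2\le(1+C'\epsilon^2)(a^2+\sigma^2).
\]
All products of at most $J$ consecutive operators therefore have norm at most $C$.

\emph{The sampler.} Simulate a pilot path $X_0\sim\pi_0$, $X_j\sim\cM_j(X_{j-1},\cdot)$. Start a population with one new particle drawn from $\pi_0$. A particle at $x$ in generation $j<J$ has a Poisson number of children, with mean $G(x)/G(X_j)$, and each child moves independently by $\cM_{j+1}$. Let $\Xi_j$ be the counting measure of generation $j$, and return
\[
\Gamma=\Big(\prod_{j<J}G(X_j)\Big)\,\Xi_J=Yy_J\,\Xi_J,\qquad\text{where }y_j=\prod_{i<j}G_i(X_i).
\]
By invariance, $\bbE y_j=1$. By stability, $\bbE[1/y_j]=\pi_0(T_0^-\cdots T_{j-1}^-1)\le C$.

\emph{Moments and cost.} Condition on the pilot. By induction, the mean measure of $\Xi_j$ is $\Pi_j/y_j$. Hence $\Gamma$ is unbiased, and each generation has unconditional expected size at most $C$.

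For $g\in L^2(\Pi_J)$ put $h_J=g$ and $h_j=T_j^+h_{j+1}$. Given the pilot, $y_j\Xi_j(h_j)$ is a martingale. Given also $\Xi_{j-1}$, the measure $\Xi_j$ is a Poisson process. The $j$th martingale increment therefore has second moment $y_j\Pi_j(h_j^2)$, and the initial value has second moment $\Pi_0(h_0^2)$. Averaging over the pilot,
\[
\bbE[\Gamma(g)^2]=Y^2\sum_{j=0}^J\Pi_j(h_j^2)\le CJ\,Y^2\,\Pi_J(g^2).
\]
The average of $\lceil CJ\rceil$ independent copies thus has $\kappa=2$. Its expected cost is at most $CJ^2/\eta\le C\Lambda^4/\eta$.
\end{proof}

\subsection{Proof relating to Corollary \ref{cor:cases}}\label{app:cases}

\begin{proof}
In each case we check the hypotheses of Theorem \ref{thm:main}.

(i) Take $R_\alpha=1$ and $\Gamma_\alpha=\delta_X$ with $X\sim\pi_0$, so that $\kappa=1$ and $\norm g_\alpha^2\le\pi_0(g^2)$. If $b_\alpha$ are the unknown multipliers, then (V*) holds with $z_\alpha=b_\alpha^{-1}\inf_j(b_jZ_j)$.

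(ii) Take $z_\alpha=Z_\alpha$. The displayed integral dominates the squared norm in (V*). For $D=1$, the integral is at most $1$ when $\alpha=0$. When $\alpha\ge1$, use
\[
\Delta(\ell_\alpha\varphi_\alpha)=\varphi_{\alpha-1}\Delta\ell_\alpha+\ell_\alpha\Delta\varphi_\alpha,\qquad
\frac{(\Delta\ell_\alpha)^2}{\ell_\alpha+\ell_{\alpha-1}}\le2\big(\sqrt{\ell_\alpha}-\sqrt{\ell_{\alpha-1}}\big)^2.
\]

(iii) Take $z_\alpha=z=\inf_jZ_j$. Then
\[
\norm{\Delta(L_\alpha\zeta_\alpha/z)}_\alpha^2\le z^{-2}\pi_0(R_\alpha^2/\rho_\alpha)=z^{-2}Y_\alpha^2=O(2^{-2s\cdot\alpha}).
\]
Proposition \ref{prop:smc}(ii) applies with $\Lambda=O(1+|\alpha|)$. So (C*) holds with any cost rates strictly between $\gamma_i+\delta_i$ and $2s_i$.
\end{proof}

\subsection{Proof relating to Theorem \ref{thm:data}}\label{app:data}

\begin{proof}
(a) We have $w_i\le\beta_i$ and $\gamma_i\le\chi w_i$, with equality exactly for the $d_*$ extremal directions. Once the other coordinates are fixed, the slab $s\le w\cdot\alpha<s+1$ contains at most $C(1+s)^{d_*-1}$ indices. Summing geometric series, first in the other coordinates and then in $s$, gives
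\begin{equation}\label{eq:count}
\sum_{w\cdot\alpha>t}2^{-\beta\cdot\alpha/2}\le C(1+t)^{d_*-1}2^{-t/2},\qquad
\sum_{w\cdot\alpha\le t}2^{\gamma\cdot\alpha}\le C(1+t)^{d_*-1}2^{\chi t}.
\end{equation}
Let $r_t=\sum_{w\cdot\alpha>t}u_\alpha$ and $\ell=L/Z$. By \eqref{eq:class}, $\widetilde L_t=z_t\,\ell e^{-r_t}$ for some number $z_t>0$. Since $\pi(r_t)=0$, Jensen's inequality gives $z_t\le\pi_0(\widetilde L_t)$.

Fix $\chi<\gamma'<\beta'<1$. Let $t_0$ be the least integer $t\ge0$ with $\sqrt n\,(1+t)^{d_*-1}2^{-t/2}\le c_1$, where $c_1<1$ is a small constant. By minimality, $t_0\le C\log n$ and $2^{t_0}\le Cn(\log n)^{2(d_*-1)}$. Using \eqref{eq:count} and $1+t_0+l\le(1+t_0)(1+l)$, we can choose $c_1$ so that
\[
\norm{r_{t_0+l}}_\psi\le\tfrac1{10}\,2^{-\beta'l/2}\qquad\text{for all }l\ge0.
\]
In particular $e^{-r_t}\to1$ in $L^1(\pi)$, which gives consistency.

We apply Theorem \ref{thm:main} with one direction to the family $(\widetilde L_{t_0+l})_{l\ge0}$, using the reference $\widetilde L_{t_0}$ at every level. The normalized reference is at least $\ell e^{-r_{t_0}}/2$. For $l=0$, the squared norm in (V*) is thus at most $2\pi(e^{-r_{t_0}})\le4$. For $t=t_0+l$ with $l\ge1$, it is at most
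\[
2\pi\big(e^{r_{t_0}}(e^{-r_t}-e^{-r_{t-1}})^2\big)\le2\pi\big((r_t-r_{t-1})^2e^v\big),\qquad
v=|r_{t_0}|+2|r_t|+2|r_{t-1}|.
\]
Here $\norm v_\psi\le1/2$, so $\pi(e^{2v})\le2$. The Cauchy--Schwarz inequality and $\norm\cdot_{L^4(\pi)}\le C\norm\cdot_\psi$ bound the last expression by $C2^{-\beta'l}$. So (V*) holds with rate $\beta'$ and with $K$ independent of $n$.

By \eqref{eq:count}, (C*) holds with rate $\gamma'$ and
\[
\tau=CS(1+t_0)^{d_*-1}2^{\chi t_0}\le CS\,n^\chi(\log n)^{(d_*-1)(1+2\chi)}.
\]
It remains to take $N=\lceil C\varepsilon^{-2}\rceil$.

\medskip
(b) We use the classical reduction to estimating a mean of bits; see \cite{novak}. Choose $i$ with $\gamma_i/\beta_i=\chi$, and let $t=\lfloor\beta_i^{-1}\log_2n\rfloor$. Take $\pi_0=U[-1,1]$ and $\varphi=1_{[0,1]}$. Cut $[0,1]$ into finitely many equal cells. Let $b$ be the indicator of a union of cells, of total length $\bar b$, and set
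\[
L_\alpha=1+1_{\{\alpha_i\ge t\}}\,b,\qquad L=1+b.
\]
Among the $u_\alpha$ with $\alpha\ne\bz$, only $u_{te_i}$ can be nonzero. It is bounded by $\log2$, so its Orlicz norm is at most $1\le\sqrt n\,2^{-\beta_it/2}$. These problems therefore lie in $\cP_n$. Each function \eqref{eq:sparse} equals $1$ or $1+b$, so one weighted prior draw is a run with $\kappa=2$ and $S=1$.

We have $\pi(\varphi)=(1+\bar b)/(2+\bar b)$, whose derivative in $\bar b$ is at least $1/9$. Let $\eta=54\varepsilon$, with $\varepsilon_0$ chosen so that $\eta\le1/4$. Under $\bbP_\pm$, include the cells independently with probability $1/2\pm\eta$. With enough cells, $\pm(\bar b-1/2)\ge\eta/2$ has probability at least $7/8$. On this event, $\pm(\pi(\varphi)-3/5)\ge3\varepsilon$.

By Chebyshev's inequality, comparing the output with $3/5$ identifies the sign with error probability at most $1/8+1/9<1/4$. By Pinsker's inequality, the relative entropy between the two laws of the algorithm's transcript is then at least $1/2$. An evaluation reveals at most one new bit, and only if $\alpha_i\ge t$. By the chain rule, the relative entropy is at most $C\eta^2$ times the $\bbP_+$-expected number of such evaluations. Each of them costs at least $2^{\gamma_it}\ge2^{-\gamma_i}n^\chi$. The average cost under $\bbP_+$ is thus at least $cn^\chi\varepsilon^{-2}$.

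\medskip
(c) Take $\pi_0=U[-1,1]$, $\varphi(x)=\tanh(\sqrt n\,x)$, $L(x)=e^{-nx^2/2}$ and
\[
L_\alpha(x)=L(x)\,e^{nh_\alpha(1+x)},\qquad h_\alpha=c_0\sum_{i=1}^D2^{-\beta_i\alpha_i/2},\qquad0<c_0\le\frac1{2D}.
\]
By symmetry, $\pi(\varphi)=0$. For $\alpha\ne\bz$ we have $u_\alpha=nx\,\Delta h_\alpha$. The difference $\Delta h_\alpha$ vanishes if two coordinates of $\alpha$ are positive, so $|\Delta h_\alpha|\le Cc_02^{-\beta\cdot\alpha/2}$. Since $\norm x_\psi\le C/\sqrt n$, the problem lies in $\cP_n$ when $c_0$ is a small constant. The ratio $L_\alpha/L$ factorizes over the directions, so \eqref{eq:bounds} and \eqref{eq:oldV} hold, with constants depending on $n$.

Each $L_\alpha$ and each $\widetilde L_t$ is proportional to a normal density with variance $1/n$ and mean in $[0,1/2]$. Such a law gives $[-1,1]$ mass at least $1/2$. Three evaluations determine the quadratic $\log\widetilde L_{t_0}$, and importance sampling from the corresponding normal law gives $\kappa=2$ and $S=4$.

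Now start the estimator \eqref{eq:ratio} at an index $a$, that is, apply it to the family $(L_{a+\alpha})_\alpha$. Under $\pi_a$ the variable $\sqrt n\,x$ has density at most one. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:facts}
\pi_a(\varphi^2)\ge\tfrac12\tanh^2(1/4),\qquad Z_a/Z=\pi\big(e^{nh_a(1+x)}\big)\ge e^{nh_a}.
\end{equation}
Put $\Psi_N=\sqrt N\,\widehat F(\varphi)$, which is bounded in $L^2$ by Theorem \ref{thm:old}. Let $\Psi'_N$ be its conditional mean given the counts $(N_\alpha)$, and let
\[
\Psi''_N=\frac{N_\bz}{\sqrt N\,p_\bz}\big(F_\bz^{N_\bz}(\varphi)-Z_a\pi_a(\varphi)\big).
\]
Then $\Psi'_N+\Psi''_N$ is the conditional mean of $\Psi_N$ given the counts and the sampler at the coarsest index. Hence $\bbE|\Psi'_N|\le\bbE|\Psi_N|$ and $\bbE|\Psi''_N|\le2\,\bbE|\Psi_N|$.

The variable $\Psi'_N$ is a normalized sum of centred i.i.d.\ terms of finite variance. It converges in law to a centred normal variable. The contribution of the coarsest index shows that the limiting variance is at least $Z_a^2\pi_a(\varphi)^2$.

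For bounded potentials and multinomial resampling, $\sqrt k\,(F_\bz^k(\varphi)-Z_a\pi_a(\varphi))$ converges in law to a centred normal variable as $k\to\infty$ \cite[Proposition 9.4.1]{delmoral}. The limiting variance is a sum of nonnegative terms, one for each step, and the last is $Z_a^2{\rm Var}_{\pi_a}(\varphi)$. Since $N_\bz/N\to p_\bz\le1$ in probability, conditioning on $N_\bz$ shows that $\Psi''_N$ has a centred normal limit with at least this variance.

Fatou's lemma and \eqref{eq:facts} now give $\liminf_N\bbE|\Psi_N|\ge cZ_a$. On the event $\{\widehat F(1)\le2Z\}$ we have $\sqrt N\,|\widehat\varphi^{\rm rMI}|\ge|\Psi_N|/(2Z)$. The probability of this event tends to one and $\Psi_N$ is bounded in $L^2$, so the complement contributes $o(1)$ to $\bbE|\Psi_N|$. Therefore
\[
\liminf_{N\to\infty}N\,\bbE\big[(\widehat\varphi^{\rm rMI})^2\big]\ge c\,(Z_a/Z)^2\ge c\,e^{2nh_a}.
\]
The cost is at least $N2^{\gamma\cdot a}$. With $v_i=2^{-\beta_ia_i/2}$, we conclude from
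\[
2^{\gamma\cdot a}e^{2nh_a}=\prod_{i=1}^Dn^{2\gamma_i/\beta_i}\,(nv_i)^{-2\gamma_i/\beta_i}e^{2c_0nv_i}\ge c\,n^{2\sum_i\gamma_i/\beta_i},
\]
since $y\mapsto y^{-2\gamma_i/\beta_i}e^{2c_0y}$ has a positive minimum on $(0,\infty)$.
\end{proof}

\end{document}
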